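\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tg}{\widetilde{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{Completing One Square: A Short Convergence Proof for\\ Elastically Consistent Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed stochastic gradient descent (SGD), processors often compute gradients at inexact copies of the model. Nadiradze, Markov, Chatterjee, Kungurtsev and Alistarh showed that a mean-square bound on this inexactness, called elastic consistency, implies convergence. Their result has four cases: non-convex or strongly convex objectives, with single or parallel steps. We derive all four from one lemma, proved by completing a square. The idea is that SGD on a strongly convex function is preconditioned SGD on the squared distance to the minimizer, and that the standard non-convex argument is unaffected by a preconditioner. The strongly convex case therefore needs no analysis of its own. The resulting bounds are at least as strong as the original ones, term by term, once a factor misprinted in the original strongly convex statements is restored. We show that those statements are false without it.
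\end{abstract}

\section{Introduction}

Most large learning models are fitted by stochastic gradient descent (SGD). To minimize $f:\R^d\to\R$, it repeats the step $x_{t+1}=x_t-\alpha\tg(x_t)$, where $\alpha$ is the learning rate and $\tg(x)$ is a random estimate of $\nabla f(x)$. When $p$ processors share this work, giving each of them the exact current parameter is expensive. Implementations therefore tolerate delayed, compressed or lost updates, and processor $i$ takes its gradient at a \emph{view} $v_t^i$ which only approximates $x_t$.

Nadiradze et al.~\cite{EC} capture these relaxations by one condition, \emph{elastic consistency}, which asks that $\E\|x_t-v_t^i\|^2\le\alpha^2B^2$. Their main result \cite[Theorems 2--5]{EC} is that this condition suffices for convergence. It bounds the gradient norm when $f$ is smooth, and the distance to the minimizer $x^*$ when $f$ is also strongly convex. The proof uses four one-step lemmas and an auxiliary convexity lemma.

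For the gradient norm, a short argument is known, based on the polarization identity~\cite{Lian,AS}. The distance to the minimizer is handled by a second argument, which separates the effect of the inexact view from that of an exact step, and then absorbs the cross terms by suitably weighted Young inequalities~\cite{SK,EC}. Can this second argument be dropped?

\paragraph{Contribution.}
We show that it can. In both settings there is a nonnegative function $\Phi$ with $1$-Lipschitz gradient such that, at every point $v$,
\[
\nabla f(v)=H\,\nabla\Phi(v)\qquad\text{for a symmetric matrix } 0\prec H\preceq LI,
\]
where $L$ is the smoothness constant of $f$. In the non-convex case, $\Phi=(f-\inf f)/L$ and $H=LI$. In the strongly convex case, $\Phi(x)=\frac12\|x-x^*\|^2$ and $H$ is the average Hessian between $x^*$ and $v$. Put $a=\nabla\Phi(x)$ and $b=\nabla\Phi(v)$. For $\alpha\le1/L$, the step from $x$ to $x-\alpha\nabla f(v)$ changes $\Phi$ by at most $\alpha/2$ times
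\[
\alpha\|Hb\|^2-2\ip{a}{Hb}\;\le\;
\underbrace{\ip{a-b}{H(a-b)}}_{\text{cost of the inexact view}}\;-\;\underbrace{\ip{a}{Ha}}_{\text{progress}} .
\]
No cross term is left to absorb. This has three consequences.
\begin{enumerate}
\item One lemma covers both classes of objectives and both kinds of steps. It uses no Young inequality, no co-coercivity and no tuned weights.
\item The bounds improve. One of the four error terms disappears, no constant increases, and the consistency term in the strongly convex case shrinks by a factor of the condition number.
\item The strongly convex bounds of~\cite{EC} are repaired in two places: a factor missing from the statements, and an invalid step in the proof for parallel steps.
\end{enumerate}

\section{The Elastic Consistency Model}

We recall the setting of~\cite{EC}. Norms are Euclidean and logarithms are natural.

\paragraph{Processors and Scheduling.}
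At iteration $t$, each processor $i$ in a set $I_t\subseteq\{1,\dots,p\}$ with $p/2\le|I_t|\le p$ computes a stochastic gradient at its view $v_t^i$. The sets $I_t$ are chosen by an oblivious adversary, so we treat them as fixed in advance. The \emph{global parameter} and the views start from a common fixed point $x_0$, and
\begin{equation}\label{eq:sgd}
x_{t+1}=x_t-\frac{\alpha}{p}\sum_{i\in I_t}\tg(v_t^i).
\end{equation}
This is the \emph{parallel steps} iteration. The \emph{single steps} iteration $x_{t+1}=x_t-\alpha\tg(v_t^i)$ is~\eqref{eq:sgd} with $p=1$, the only view being that of whichever processor acts at time $t$.

\paragraph{Assumptions on the Gradients.}
Let $\E_t$ denote expectation conditional on $x_t$ and the views $(v_t^i)_{i\in I_t}$. Under this conditioning the gradients $\tg(v_t^i)$, $i\in I_t$, are independent, with
\begin{equation}\label{eq:noise}
\E_t\,\tg(v_t^i)=\nabla f(v_t^i),\qquad
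\E_t\|\tg(v_t^i)-\nabla f(v_t^i)\|^2\le\sigma^2 .
\end{equation}

\paragraph{Assumptions on the Objective.}
We always assume the first two properties below, and the third only where stated.
\begin{enumerate}
\item \textbf{Smoothness.} $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$, where $L>0$.
\item \textbf{Lower bound.} $f^*=\inf f$ is finite.
\item \textbf{Strong convexity.} $\ip{\nabla f(x)-\nabla f(y)}{x-y}\ge c\|x-y\|^2$ for all $x,y\in\R^d$, where $c>0$. In this case $c\le L$, and $f$ has a unique minimizer $x^*$.
\end{enumerate}
We do not assume that $f$ is twice differentiable.

\subsection{The Consistency Condition}

\begin{definition}[Elastic consistency~\cite{EC}]
Iteration~\eqref{eq:sgd} is elastically consistent with constant $B>0$ if, for all $t$ and all $i\in I_t$,
\begin{equation}\label{eq:ec}
\E\|x_t-v_t^i\|^2\le\alpha^2B^2 .
\end{equation}
\end{definition}

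By smoothness and induction on $t$, conditions \eqref{eq:sgd}--\eqref{eq:ec} give all iterates and views finite second moments, so every expectation below is finite. We abbreviate
\begin{equation}\label{eq:notation}
\eta_t=\frac{\alpha|I_t|}{p},\qquad
S=\sum_{t=0}^{T-1}\eta_t\;\ge\;\frac{\alpha T}{2},\qquad
N=\frac{\alpha\sigma^2}{p}+L\alpha^2B^2 .
\end{equation}
Thus $\eta_t$ is the effective learning rate, $S$ is its total over $T\ge1$ iterations, and $N$ collects the errors from sampling and from inconsistency.

\section{Convergence under Elastic Consistency}

This section states the bounds and compares them with those of~\cite{EC}. Appendix~\ref{app} proves them in full.

\subsection{Elastic Consistency Implies Convergence}

\paragraph{The Non-Convex Case.}
Here progress is measured by the smallest expected squared gradient norm along the run.

\begin{theorem}\label{thm:nc}
Let $f$ be smooth and bounded below, and assume \eqref{eq:sgd}--\eqref{eq:ec} with $0<\alpha\le1/L$. Then
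\begin{equation}\label{eq:nc}
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^*)}{S}+LN .
\end{equation}
In particular, for $T\ge L^2p$ and $\alpha=\sqrt{p/T}$,
\[
\min_{0\le t<T}\E\|\nabla f(x_t)\|^2\le
\frac{4(f(x_0)-f^*)}{\sqrt{Tp}}+\frac{L\sigma^2}{\sqrt{Tp}}+\frac{L^2B^2p}{T}.
\]
\end{theorem}

\paragraph{The Strongly Convex Case.}
Here the last iterate is close to the minimizer.

\begin{theorem}\label{thm:sc}
Let $f$ be smooth and strongly convex, and assume \eqref{eq:sgd}--\eqref{eq:ec} with $0<\alpha\le1/L$. Then
\begin{equation}\label{eq:sc}
\E\|x_T-x^*\|^2\le e^{-cS}\|x_0-x^*\|^2+\frac{N}{c}.
\end{equation}
In particular, for $T\ge4L^2p/c^2$ and $\alpha=2\ell/(cT)$, where $\ell=\log(Tp)$,
\[
\E\|x_T-x^*\|^2\le
\frac{\|x_0-x^*\|^2}{Tp}+\frac{2\sigma^2\ell}{c^2Tp}+\frac{4LB^2\ell^2}{c^3T^2}.
\]
\end{theorem}

\paragraph{Discussion.}
The two special learning rates are exactly those of \cite[Theorems 2--5]{EC}. For these rates, the bounds of both papers have the respective forms
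\begin{align*}
&C_1\frac{f(x_0)-f^*}{\sqrt{Tp}}+C_2\frac{L\sigma^2}{\sqrt{Tp}}+C_3\frac{L^2B^2p}{T}+C_4\frac{L^3B^2p^{3/2}}{T^{3/2}}
&&\text{for } T\ge C_0L^2p,\\
&C_1\frac{\|x_0-x^*\|^2}{Tp}+C_2\frac{\sigma^2\ell}{c^2Tp}+C_3\frac{L^2B^2\ell^2}{c^4T^2}+C_4\frac{L^2B^2\ell^3}{c^4T^3}
&&\text{for } T\ge C_0L^2p/c^2,
\end{align*}
with $p=1$ for single steps. Table~\ref{tab} lists the constants. None of ours is larger, so all four original theorems follow.

\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\toprule
Objective & Result & $C_0$ & $C_1$ & $C_2$ & $C_3$ & $C_4$\\
\midrule
Non-convex & \cite[Theorem 2]{EC}, single steps & 36 & 4 & 6 & 2 & 6\\
 & \cite[Theorem 3]{EC}, parallel steps & 64 & 8 & 8 & 4 & 16\\
 & Theorem~\ref{thm:nc} here, both & 1 & 4 & 1 & 1 & 0\\
\midrule
Strongly convex & \cite[Theorem 4]{EC}, single steps & 144 & 1 & $12^\dagger$ & 16 & 48\\
 & \cite[Theorem 5]{EC}, parallel steps & 256 & 1 & $12^\dagger$ & 16 & 48\\
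 & Theorem~\ref{thm:sc} here, both & 4 & 1 & 2 & $4c/L$ & 0\\
\bottomrule
\end{tabular}
\caption{Constants in the convergence bounds. The terms marked $\dagger$ are printed in~\cite{EC} without the factor $1/c^2$.}
\label{tab}
\end{table}

Two points about the original statements need care. First, the marked terms are printed as $12\sigma^2\ell/(Tp)$. This is a slip in substituting the learning rate: the preceding line of the single-step proof has $6\alpha\sigma^2/c$, which equals $12\sigma^2\ell/(c^2T)$. Theorem~\ref{thm:sc} implies even the printed bounds when $c^2\ge1/6$, but they are false in general, as we show next.

Second, the proof of \cite[Theorem 5]{EC} obtains the factor $(1-\alpha c/4)^T$ and then replaces it by the smaller $(1-\alpha c/2)^T$. Without this step its first term would be $\|x_0-x^*\|^2/\sqrt{Tp}$. Theorem~\ref{thm:sc} shows that the stated term $\|x_0-x^*\|^2/(Tp)$ is nevertheless correct.

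\subsection{Both Error Terms are Necessary}

The following example plays no part in the proofs of the theorems.

\begin{lemma}\label{lem:example}
Let $f(x)=cx^2/2$ on $\R$, so that $L=c$, and let $x_0=x^*=0$. For all $p$, $\sigma$, $B$ and $0<\alpha\le1/c$, there is an execution satisfying \eqref{eq:sgd}--\eqref{eq:ec} in which, with $q=1-\alpha c$,
\[
\E\,x_T^2=\frac{\alpha\sigma^2}{cp}\cdot\frac{1-q^{2T}}{1+q}+\alpha^2B^2(1-q^{T-1})^2
\qquad\text{for all } T\ge2 .
\]
\end{lemma}

At $\alpha=1/c$ this gives equality in~\eqref{eq:sc}. Now take $\alpha=2\ell/(cT)$ and $\sigma>0$, and let $T\to\infty$ with $c,p,\sigma,B$ fixed. Then $q\to1$ and $q^T\to0$, so $\E\,x_T^2=(c^{-2}+o(1))\,\sigma^2\ell/(Tp)$. The bounds printed in \cite[Theorems 4 and 5]{EC} equal $(12+o(1))\,\sigma^2\ell/(Tp)$ on this example. They therefore fail whenever $c^2<1/12$, and the factor $1/c^2$ cannot be omitted.

\section{Related Work and Discussion}

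Mania et al.~\cite{Mania} introduced perturbed iterate analysis, which treats an asynchronous execution as serial SGD with gradients taken at perturbed points. Elastic consistency~\cite{EC} is a bound on that perturbation. We have not revisited the estimates of $B$ for particular systems in~\cite{EC}, or its lower bound. Any valid estimate of $B$ can be inserted into our theorems.

Closest to our proof is the polarization argument for non-convex objectives. Lian et al.~\cite{Lian} use it for asynchronous SGD, and Ajalloeian and Stich \cite[Lemma 2]{AS} give the corresponding descent lemma for general biased gradients. It is followed by the telescoping sum of Ghadimi and Lan~\cite{GL}. For $H=LI$ our proof is this argument, and we claim no novelty for that case alone. Ajalloeian and Stich also deduce strongly convex rates from their lemma, through the Polyak--\L{}ojasiewicz inequality \cite[Section 4.3]{AS}. That route bounds function values. Converting them to distances costs a factor $L/c$ in the initial and variance terms, so it does not recover \cite[Theorems 4 and 5]{EC}.

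The analyses that avoid this loss prove a separate lemma for the distance. Stich and Karimireddy \cite[Lemma 7]{SK} combine strong quasi-convexity, the bound $\|\nabla f\|^2\le2L(f-f^*)$ and two Young inequalities, and obtain the contraction factor $1-\alpha c/2$ for single steps. Stich \cite[Lemma 3.1]{Stich} obtains $1-\alpha c$ for local SGD, where $x_t$ is the average of the views. Both lemmas already have a consistency term linear in $L$, and both also control function values, which our Theorem~\ref{thm:sc} does not address. Another standard option is to prove that the exact gradient step is a contraction and to split off the bias by Young's inequality. This too is a second argument, and it gives a consistency term quadratic in $L/c$.

Writing a difference of gradients through an averaged Hessian is classical \cite[Section 1.4]{Polyak}. Larsson and Michelusi~\cite{LM} use it, together with contraction mappings, to analyze decentralized gradient descent. Our contribution is to use this matrix as the inner product in which to polarize. The distance bound then becomes an instance of the non-convex argument, and the separate lemma disappears. We are not aware of an earlier proof that obtains both bounds in this way.

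\appendix
\section{Detailed Proofs}\label{app}

\subsection{The One-Step Lemma}

If $\nabla\Phi$ is $1$-Lipschitz, integrating it along a segment gives the usual quadratic upper bound \cite[Lemma 1.2.3]{Nesterov}:
\begin{equation}\label{eq:descent}
\Phi(x+s)\le\Phi(x)+\ip{\nabla\Phi(x)}{s}+\tfrac12\|s\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Let $\Phi:\R^d\to[0,\infty)$ have a $1$-Lipschitz gradient, and let $\mu>0$. Suppose that for every $v\in\R^d$ there is a symmetric matrix $H$, which may depend on $v$, with
\begin{equation}\label{eq:H}
\nabla f(v)=H\,\nabla\Phi(v),\qquad \mu I\preceq H\preceq LI .
\end{equation}
If \eqref{eq:sgd}--\eqref{eq:ec} hold and $0<\alpha\le1/L$, then
\[
\E\,\Phi(x_{t+1})\le\E\,\Phi(x_t)+\frac{\eta_t}{2}\Big(N-\mu\,\E\|\nabla\Phi(x_t)\|^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $x,v\in\R^d$, put $a=\nabla\Phi(x)$ and $b=\nabla\Phi(v)$, and take $H$ from~\eqref{eq:H}. Since $\alpha H^2\preceq H$,
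\begin{equation}\label{eq:square}
\begin{aligned}
\alpha\|\nabla f(v)\|^2-2\ip{\nabla\Phi(x)}{\nabla f(v)}
&\le\ip{b}{Hb}-2\ip{a}{Hb}\\
&=\ip{a-b}{H(a-b)}-\ip{a}{Ha}\\
&\le L\|x-v\|^2-\mu\|\nabla\Phi(x)\|^2 .
\end{aligned}
\end{equation}
Write $g_i=\nabla f(v_t^i)$. By~\eqref{eq:noise} and independence, the step $x_{t+1}-x_t$ has conditional mean $-\frac{\alpha}{p}\sum_{i\in I_t}g_i$ and conditional variance at most $\alpha^2|I_t|\sigma^2/p^2$. Also $\|\sum_{i\in I_t}g_i\|^2\le p\sum_{i\in I_t}\|g_i\|^2$. Hence~\eqref{eq:descent} gives
\[
\E_t\,\Phi(x_{t+1})\le\Phi(x_t)+\frac{\alpha}{2p}\sum_{i\in I_t}
\Big(\alpha\|g_i\|^2-2\ip{\nabla\Phi(x_t)}{g_i}+\frac{\alpha\sigma^2}{p}\Big).
\]
By \eqref{eq:square} and~\eqref{eq:ec}, each of the $|I_t|$ summands has expectation at most $N-\mu\,\E\|\nabla\Phi(x_t)\|^2$.
\end{proof}

\subsection{Convergence in the Non-Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
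Apply Lemma~\ref{lem:step} with $\Phi=(f-f^*)/L$, $H=LI$ and $\mu=L$. Summing over $t<T$ and using $\Phi\ge0$,
\[
\sum_{t=0}^{T-1}\eta_t\,\E\|\nabla f(x_t)\|^2\le2(f(x_0)-f^*)+LNS .
\]
Dividing by $S$ gives~\eqref{eq:nc}. If $T\ge L^2p$, then $\alpha=\sqrt{p/T}\le1/L$ and $S\ge\sqrt{Tp}/2$, and substituting gives the second bound.
\end{proof}

\subsection{Convergence in the Strongly Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Take $\Phi(x)=\frac12\|x-x^*\|^2$ and $\mu=c$. Since $\nabla f(x^*)=0$, condition~\eqref{eq:H} asks for a symmetric $H$ with
\begin{equation}\label{eq:secant}
\nabla f(v)-\nabla f(x^*)=H(v-x^*),\qquad cI\preceq H\preceq LI .
\end{equation}
If $f$ is $C^2$, then $cI\preceq\nabla^2f\preceq LI$, and $H=\int_0^1\nabla^2f(x^*+u(v-x^*))\,du$ works. Otherwise, convolve $f$ with a smooth probability density supported in the ball of radius $\varepsilon$ about $0$. The result $f_\varepsilon$ is $C^2$ and, being an average of translates of $f$, has the same constants $c$ and $L$. So it satisfies~\eqref{eq:secant} at the same points $v,x^*$ with some $H_\varepsilon$. These matrices are bounded and $\|\nabla f_\varepsilon-\nabla f\|\le L\varepsilon$, so any limit point $H$ as $\varepsilon\to0$ works for $f$.

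With $r_t=\E\|x_t-x^*\|^2$, Lemma~\ref{lem:step} now reads
\[
r_{t+1}-N/c\le(1-c\eta_t)\,(r_t-N/c).
\]
As $c\eta_t\le c/L\le1$, we have $0\le1-c\eta_t\le e^{-c\eta_t}$. Iterating gives $r_T-N/c\le r_0\prod_{t<T}(1-c\eta_t)\le e^{-cS}r_0$, which is~\eqref{eq:sc}.

If $T\ge4L^2p/c^2$, then $\ell\le\sqrt{Tp}$ shows that $\alpha=2\ell/(cT)\le1/L$. Moreover $cS\ge\ell$ by~\eqref{eq:notation}, so $e^{-cS}\le1/(Tp)$, and substituting gives the second bound.
\end{proof}

\subsection{The Matching Example}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
Let all $p$ processors be active, and let $\tg(v)=cv\pm\sigma$ with independent fair signs. Take $v_0^i=0$, and $v_t^i=x_t-\alpha B$ for $t\ge1$. Then \eqref{eq:noise} and~\eqref{eq:ec} hold, and
\[
x_1=-\alpha\xi_0,\qquad x_{t+1}=qx_t+(1-q)\alpha B-\alpha\xi_t\quad(t\ge1),
\]
where the $\xi_t$ are independent with mean $0$ and variance $\sigma^2/p$. So $x_T$ has mean $\alpha B(1-q^{T-1})$ and variance $\frac{\alpha^2\sigma^2}{p}\cdot\frac{1-q^{2T}}{1-q^2}$. The claim follows from $1-q^2=\alpha c(1+q)$.
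\end{proof}

\end{document}
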